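\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

\title{The uniform sample complexity of Girsanov-weighted\\ Walk-on-Spheres on high-dimensional balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg and Kruse (arXiv:2608.09494) approximate elliptic PDEs with constant drift $b$ by weighted Walk-on-Spheres paths whose random inputs are shared by all starting points. Their uniform error bound asks for a sample size exponential in $|b|$. On the unit ball of $\R^d$, the weights have second moment at most $\exp(8|b|^2/d)$ at every point if $|b|\le d/8$, so this looks wasteful. We show that an exponential cost is real, already for the constant solution and with the exact distance as radius. For large $d$, for $M$ steps with $d^{3/4}\le M\le d^2(\log d)^{-15}$, and for $|b|\le d^{1/2}M^{1/4}/\log d$, the logarithm of the required sample size is of order $|b|M^{1/4}d^{-1/2}$, up to an additive $O(\log d)$. For $M\ge d^2$ and $|b|\le d(\log d)^{-5}$ it is at least $|b|(\log d)^{-4}-1$. Thus a single sample can be accurate at each given point while no polynomial number of samples is accurate uniformly. The cause is that a starting point chosen after the random directions are known can steer the walk. For $|b|\le d/8$, truncating the weights reduces the exponential factor to $\exp(8|b|^2/d)$.
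\end{abstract}

\section{Introduction \& Problem formulation}

Let $U$ be the open unit ball of $\R^d$, let $D\subseteq U$ be open and convex, and let $b\in\R^d$ and $\lambda\ge0$. We ask how many Monte Carlo samples are needed to approximate, uniformly on $D$, the solution of
\begin{equation}\label{eq:pde}
\tfrac12\Delta u+\ip{b}{\nabla u}-\lambda u=0\quad\text{on }D,\qquad u=g\quad\text{on }\partial D.
\end{equation}
Here $g\colon\overline D\to[-1,1]$ is $1$-Lipschitz. We write $|\cdot|$ for Euclidean norms and $r(x)$ for the distance from $x$ to $\partial D$.

The Walk-on-Spheres method goes back to Muller \cite{Mu}. The number of steps it needs from a given point was studied in \cite{Mo,BB}, and drifts were treated in \cite{Sa,SSJC}. Following work of Grohs and Herrmann \cite{GH}, Beznea et al.\ \cite{Be} used the same random directions for all starting points and bounded the error in the supremum norm. For the drift-free problem on convex domains and accuracy $\eps$, they need $d$ steps and $d^2\eps^{-2}$ samples, up to logarithms and constants depending on the data. Kleinberg and Kruse \cite{KK} extended the uniform analysis to drift and killing by means of Girsanov weights.

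Their estimator is the following. Let $\xi_1,\xi_2,\dots$ be uniform on $\partial U$, let $\zeta_1,\zeta_2,\dots$ be distributed as the exit time from $U$ of a Brownian motion started at $0$, and let all of these be independent. Recall that $\E\zeta_1=1/d$. For $x\in D$ put $X_0^x=x$, $T_0^x=0$, and
\begin{equation}\label{eq:walk}
\begin{gathered}
X_k^x=X_{k-1}^x+r(X_{k-1}^x)\xi_k,\qquad T_k^x=T_{k-1}^x+r(X_{k-1}^x)^2\zeta_k,\\
W_k^x=\exp\big(\ip{b}{X_k^x-x}-(\lambda+\tfrac12|b|^2)T_k^x\big).
\end{gathered}
\end{equation}
Independent copies of this family carry a further index $i$. With $n$ samples of $M$ steps, set
\begin{equation}\label{eq:est}
\bar u(x)=\frac1n\sum_{i=1}^nW_M^{x,i}\,g(X_M^{x,i}),\qquad x\in D.
\end{equation}
This is \cite[(5)]{KK}, transformed as in \cite[Remark~2.5]{KK}, with the exact distance as radius. The sample size in \cite[Corollary~4.10]{KK} is polynomial in $d$ and in the supremum and Lipschitz norms of $h_0(t,y)=\exp(\ip by-(\lambda+\frac12|b|^2)t)g(y)$. These norms are in general exponential in $|b|$.

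There is good reason to suspect that this dependence is an artifact of the proof. Brownian motion leaves $U$ after a time of order at most $1/d$, and accordingly $\E[(W_M^x)^2]\le\exp(8|b|^2/d)$ for $|b|\le d/8$ (Lemma~\ref{lem:point}). Moreover, the cost of importance sampling for a single integral is typically governed by a relative entropy and not by the largest weight \cite{CD}. One might therefore expect a polynomial sample size for all $|b|\le\sqrt d$. We prove that this is false.

Our test problem is $\lambda=0$, $g\equiv1$. Then $u\equiv1$, and $\bar u$ is unbiased for every $M$. Define
\[
N(D,b,M)=\min\Big\{n\in\N:\ \E\Big[\sup_{x\in D}|\bar u(x)-1|\Big]\le\tfrac14\Big\}.
\]
Throughout, $c,C>0$ are absolute constants that may change from line to line. We have three main contributions.

First, we determine the sample complexity on the ball (Theorem~\ref{thm:sharp}). For large $d$, for $d^{3/4}\le M\le d^2(\log d)^{-15}$, and for $|b|\le d^{1/2}M^{1/4}/\log d$,
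\[
c\,\frac{|b|M^{1/4}}{\sqrt d}-1\ \le\ \log N(U,b,M)\ \le\ C\,\frac{|b|M^{1/4}}{\sqrt d}+C\log d .
\]
So longer walks need exponentially more samples. For $M\ge d^2$ and $|b|\le d(\log d)^{-5}$,
\[
\frac{|b|}{(\log d)^4}-1\ \le\ \log N(U,b,M)\ \le\ 2|b|+C\log M .
\]
For $|b|\ge1$, the value of $M$ prescribed in \cite[Corollary~4.10]{KK} lies in this second range. As an example, take $M\ge d^2$ and $|b|=d^{1/3}$. A single sample then has variance $O(d^{-1/3})$ at every point, but uniform accuracy $1/4$ needs $\exp(d^{1/3-o(1)})$ samples.

Second, we give two examples on the domains
\[
D_w=\{x\in U:|x_1|<w\},\qquad 0<w\le1,
\]
with $b$ parallel to the first unit vector $e_1$. The weights are then bounded by $e^{2w|b|}$. For $w=(\log d)^{-4}$, $M=d^2$, and $(\log d)^6\le|b|\le d(\log d)^{-5}$, this trivial bound has the exact exponent: $\log N(D_w,b,M)=(1+o(1))\,2w|b|$ (Theorem~\ref{thm:sharp}). For $w=1/2$, $|b|=\sqrt d$, $\lambda=d$, $g\equiv1$, and large $d$, uniform accuracy better than $1/20$ needs $\exp(cd^{1/4})$ samples \emph{for every choice of $M$} (Corollary~\ref{cor:allM}).

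Third, the obstruction can be removed by changing the estimator. If $|b|\le d/8$ and $\lambda\le d^2$, then with truncated weights it suffices to take $M$ of order $|b|^2+d\log(d/\eps)$ and $n$ of order $dM\eps^{-2}\exp(8|b|^2/d)$ (Theorem~\ref{thm:trunc}). This part combines the net argument of \cite{Be,KK} with the truncation of Ionides \cite{Io}.

The lower bounds come from a property of the walk itself. For a fixed $x$, the displacement $\ip{e_1}{X_m^x-x}$ has standard deviation at most $d^{-1/2}$. For $m$ in the first range above, we show that its supremum over $x\in U$ is typically of order $m^{1/4}d^{-1/2}$. The idea is to keep the radii close to a small multiple of $m^{-1/2}$ and to split the walk into $\sqrt m$ blocks. We enlarge the radii slightly on blocks whose directions happen to favour $e_1$, and we shrink them on the others. The difficulty is that the radii cannot be chosen freely. They are determined by the $d$ coordinates of $x$, and there may be almost $d^2$ of them. We find a suitable $x$ by a fixed point argument, using versions for step functions of two tools from compressed sensing: the restricted isometry property \cite{CT,BDDW} and the quotient property \cite{Wo}. We know of no earlier lower bound that separates the pointwise and the uniform sample complexity of \eqref{eq:est}.

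Section~\ref{sec:point} contains the pointwise estimates and treats truncated weights. Section~\ref{sec:rip} develops the estimates for step functions. In Section~\ref{sec:steer} we steer the walk and show that it cannot be steered further. Section~\ref{sec:main} deduces the sample complexity.

\section{Pointwise estimates and truncated weights}\label{sec:point}

In this section $d\ge2$, $|b|\le d/8$, and $0\le\lambda\le d^2$. Let $B$ be a standard Brownian motion, let $\tau$ be the exit time of $x+B$ from $D$, and put $A_t=\ip b{B_t}-(\lambda+\frac12|b|^2)t$. We use three facts from \cite[Proposition~2.2, Lemmas~3.2 and~3.4]{KK}:
\begin{itemize}[nosep]
\item $u(x)=\E[e^{A_\tau}g(x+B_\tau)]$;
\item $\E\tau\le r(x)\operatorname{diam}(D)\le 2r(x)$;
\item $(T_M^x,X_M^x)$ has the law of $(\sigma,x+B_\sigma)$ for a stopping time $\sigma\le\tau$.
\end{itemize}
By optional stopping, $\E W_M^x\le1$, with equality if $\lambda=0$.

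\begin{lemma}\label{lem:point}
For all $x\in D$ and $M\in\N$,
\[
\E[(W_M^x)^2]\le e^{8|b|^2/d},\qquad |u(x)-\E\bar u(x)|\le Cd\exp\Big(\frac{4|b|^2}d-\frac M{48d}\Big).
\]
\end{lemma}

\begin{proof}
Put $\alpha=8|b|^2/d\le d/8$ and $Y_t=\exp(2\ip b{B_t}-|b|^2t+\alpha(1-|x+B_t|^2))$. By It\^o's formula, before $\tau$ the drift of $Y$ is $Y_t$ times
\[
2|b-\alpha(x+B_t)|^2-|b|^2-\alpha d\le4|b|^2+4\alpha^2-\alpha d\le0 .
\]
Since $Y_0\le e^\alpha$ and $e^{2A_t}\le Y_t$ for $t\le\tau$, both $\E e^{2A_\sigma}$ and $\E e^{2A_\tau}$ are at most $e^\alpha$. This gives the first claim.

For the second, note that
\[
|e^{A_\tau}g(x+B_\tau)-e^{A_\sigma}g(x+B_\sigma)|\le(e^{A_\tau}+e^{A_\sigma})\big(\min\{1,|A_\tau-A_\sigma|\}+|B_\tau-B_\sigma|\big).
\]
The square of the minimum is at most $2\ip b{B_\tau-B_\sigma}^2+(2\lambda+|b|^2)(\tau-\sigma)$. So the last factor has second moment at most $Cd^2\,\E[\tau-\sigma]\le Cd^2\,\E r(X_M^x)$.

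The decay of $\E r(X_M^x)$ is standard (cf.\ \cite{Mo,Be}). If $\nu$ is the inner unit normal at a boundary point nearest to $y\in D$, convexity gives $r(y+r(y)\xi_1)\le r(y)(1+\ip\nu{\xi_1})$. Since $\sqrt{1+t}\le1+t/2-t^2/24$ on $[-1,1]$ and $r\le1$, we get $\E r(X_M^x)\le\E\sqrt{r(X_M^x)}\le(1-\frac1{24d})^M$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

For $\Lambda\ge1$, let $\bar u_\Lambda$ be the estimator \eqref{eq:est} with $W_M^{x,i}$ replaced by $\min\{W_M^{x,i},\Lambda\}$.

\begin{lemma}\label{lem:net}
Let $\eps\in(0,1)$ and $V=\sup_{x\in D}\E[\min\{W_M^x,\Lambda\}^2]$. Then $V\le\Lambda$, and
\[
n\ge Cd\big(M+\log(d\Lambda/\eps)\big)\big(V\eps^{-2}+\Lambda\eps^{-1}\big)\quad\Longrightarrow\quad\E\Big[\sup_{x\in D}|\bar u_\Lambda(x)-\E\bar u_\Lambda(x)|\Big]\le\eps .
\]
\end{lemma}

\begin{proof}
We have $V\le\Lambda\sup_x\E W_M^x\le\Lambda$. Since $r$ is $1$-Lipschitz and at most $1$, the maps $x\mapsto X_M^x$ and $x\mapsto T_M^x$ are Lipschitz with constants $2^M$ and $2^M\sum_{k\le M}\zeta_k$. The map $t\mapsto\min\{e^t,\Lambda\}$ is $\Lambda$-Lipschitz. Hence $\bar u_\Lambda$ has a Lipschitz constant with mean at most $5d\Lambda4^M$.

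Take a net in $D$ of mesh $\delta=\eps/(20d\Lambda4^M)$ with $K\le(3/\delta)^d$ points. Restricting the supremum to the net changes its mean by at most $\eps/2$. By Bernstein's inequality \cite[Theorem~2.10 and Corollary~2.6]{BLM}, the mean of the maximum over the net is at most $C(\sqrt{V\log(2K)/n}+\Lambda\log(2K)/n)$. This is at most $\eps/2$ under the stated condition.
\end{proof}

\begin{theo}\label{thm:trunc}
Let $|b|\le d/8$, $0\le\lambda\le d^2$, $\eps\in(0,1)$, and $\Lambda=3\eps^{-1}e^{8|b|^2/d}$. If $M\ge C(|b|^2+d\log(d/\eps))$ and $n\ge CdM\eps^{-2}e^{8|b|^2/d}$, then $\E[\sup_{x\in D}|u(x)-\bar u_\Lambda(x)|]\le\eps$.
\end{theo}

\begin{proof}
By Lemma~\ref{lem:point}, $|u-\E\bar u|\le\eps/3$ and $|\E\bar u(x)-\E\bar u_\Lambda(x)|\le\E[(W_M^x)^2]/\Lambda\le\eps/3$. Lemma~\ref{lem:net} applies with accuracy $\eps/3$, because $V\le e^{8|b|^2/d}$ and $\log(3d\Lambda/\eps)\le CM$.
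\end{proof}

\section{Restricted isometry estimates for step vectors}\label{sec:rip}

In this section and the next, $m$ is a power of $4$ with
\begin{equation}\label{eq:m}
\tfrac14d^{3/4}\le m\le4d^2(\log d)^{-15},
\end{equation}
and we put
\[
J=\log_2m,\qquad s=\lfloor d(\log d)^{-4}\rfloor,\qquad\eta=1/\log d,\qquad\gamma=\sqrt{10\log(d)/d}.
\]
From now on, $d$ is larger than an absolute constant, and $o(1)$ refers to $d\to\infty$, uniformly in all other parameters. We will use without comment that
\[
J\eta\le3,\qquad\gamma\sqrt s=o(1),\qquad Jm^{-1/4}=o(1),\qquad Jm^{1/4}s^{-1/2}=o(1).
\]
The last relation implies $J\sqrt m/s=o(1)$.

Write $[k]=\{1,\dots,k\}$. An \emph{interval} is a set of consecutive integers in $[m]$, and \emph{dyadic} intervals arise from $[m]$ by repeated halving. For $y\in\R^m$ let $y(I)=\sum_{k\in I}y_k$.

\begin{defi}
A vector in $\R^m$ is \emph{$p$-step} if it is a linear combination of the indicators of at most $p$ disjoint intervals. For $y\in\R^m$ put
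\[
\|y\|=\max\{\ip yv:\ v\text{ is $s$-step},\ |v|\le1\}=\max\Big(\sum_j\frac{y(I_j)^2}{|I_j|}\Big)^{1/2},
\]
where the last maximum is over families of at most $s$ disjoint intervals. Let $\|\cdot\|_*$ be the dual norm.
\end{defi}

The unit ball of $\|\cdot\|_*$ is the convex hull of the $s$-step vectors of length at most $1$. Clearly $\|y\ind_I\|\le\|y\|\le|y|$. Splitting $p$ disjoint intervals $I_1,\dots,I_p$ into groups of at most $s$ shows that, for every $p$-step vector $v$,
\begin{equation}\label{eq:groups}
\sum_{j=1}^p\frac{y(I_j)^2}{|I_j|}\le\lceil p/s\rceil\,\|y\|^2,\qquad\|v\|_*\le\lceil p/s\rceil^{1/2}|v| .
\end{equation}
For a sequence $v_0,\dots,v_m$ write $v^-=(v_{k-1})_{k\in[m]}$ and $\partial v=(v_k-v_{k-1})_{k\in[m]}$.

\begin{lemma}\label{lem:dual}
We have $\|v^-\|_*\le\sqrt m\,\max_k|v_k|+J(m/s)\|\partial v\|$.
\end{lemma}

\begin{proof}
For a power of two $\ell\le m$, let $E_\ell\in\R^m$ equal $v_{i\ell}$ on $\{i\ell+1,\dots,(i+1)\ell\}$ for each $i$. Then $E_1=v^-$. Let $\ell_0\ge1$ be the least power of two with $\ell_0\ge m/s$. The vector $E_{\ell_0}$ is $s$-step, so $\|E_{\ell_0}\|_*\le\sqrt m\max_k|v_k|$.

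Let $\ell<\ell_0$ and $p=m/(2\ell)$. On each dyadic interval of length $2\ell$, the vector $E_\ell-E_{2\ell}$ vanishes on the left half $I$ and equals $\partial v(I)$ on the right half. Both parts of \eqref{eq:groups} together give
\[
\|E_\ell-E_{2\ell}\|_*\le\ell\lceil p/s\rceil\,\|\partial v\|\le(m/s)\|\partial v\| .
\]
There are at most $J$ such values of $\ell$.
\end{proof}

Let $\Xi$ be the $d\times m$ matrix with columns $\xi_1,\dots,\xi_m$. The even moments of $\ip z{\xi_1}$ are bounded by those of a centred Gaussian variable of variance $|z|^2/d$. Hence
\begin{equation}\label{eq:subg}
\E e^{\ip z{\xi_1}}\le e^{|z|^2/(2d)},\qquad\P\big(|\ip z{\Xi v}|>t|z||v|d^{-1/2}\big)\le2e^{-t^2/2}
\end{equation}
for $z\in\R^d$, $v\in\R^m$, and $t\ge0$. Consider the events
\begin{align*}
\Omega_1&=\big\{\,\big||\Xi v|^2-|v|^2\big|\le\eta|v|^2\text{ for all $2s$-step }v\,\big\},\\
\Omega_2&=\big\{\,|(\Xi^\top e_i)(I)|\le\gamma|I|^{1/2}\text{ for all intervals $I$ and }i=1,2\,\big\}.
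\end{align*}
On $\Omega_2$ we have $\|\Xi^\top e_i\|\le\gamma\sqrt s$ for $i=1,2$. The next proof follows the net argument of \cite{BDDW}.

\begin{lemma}\label{lem:events}
We have $\P(\Omega_1^c)\le\exp(-d/(100\log^2d))$ and $\P(\Omega_2^c)\le4/d$.
\end{lemma}

\begin{proof}
There are at most $d^4$ intervals, so the second bound follows from \eqref{eq:subg}.

Fix a unit vector $v$ and put $S_k=\sum_{j\le k}v_j\xi_j$. The process $|S_k|^2-\sum_{j\le k}v_j^2$ is a martingale with increments $2v_k\ip{S_{k-1}}{\xi_k}$. Stop it when its modulus first exceeds $\eta/2$. Before that time $|S_k|^2\le2$. By \eqref{eq:subg}, the stopped value $Q$ satisfies $\E e^{tQ}\le e^{4t^2/d}$ for all $t\in\R$. Therefore
\[
\P\big(\big||\Xi v|^2-1\big|>\eta/2\big)\le2e^{-\eta^2d/64}.
\]
The $2s$-step vectors form a union of at most $d^{8s}$ subspaces of dimension at most $2s$. The unit sphere of each has a $1/4$-net of at most $9^{2s}$ points. The maximal modulus of a quadratic form on the sphere is at most twice that on the net. Thus $\P(\Omega_1^c)\le2(9d^4)^{2s}e^{-\eta^2d/64}$, and $s\log d=o(\eta^2d)$.
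\end{proof}

Define $L\colon\R^m\to\R^m$ by $(Lv)_k=\sum_{j<k}v_j\ip{\xi_j}{\xi_k}$. We bound $L$ by the dyadic splitting familiar from the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:op}
On $\Omega_1$, all $v\in\R^m$ and $z\in\R^d$ satisfy
\[
|\Xi v|\le2\|v\|_*,\qquad\|\Xi^\top z\|\le2|z|,\qquad\|Lv\|\le3\|v\|_* .
\]
\end{lemma}

\begin{proof}
The first bound holds for $s$-step unit vectors and extends by convexity. The second is its dual. For the third it suffices to bound $\ip{Lv}{\tilde v}$ for $s$-step unit vectors $v$ and $\tilde v$. Let $I^-$ and $I^+$ be the left and right halves of a dyadic interval $I$. Then
\[
\ip{Lv}{\tilde v}=\sum_{I\text{ dyadic},\ |I|\ge2}\ip{\Xi(v\ind_{I^-})}{\Xi(\tilde v\ind_{I^+})}.
\]
The vectors $v\ind_{I^-}$ and $\tilde v\ind_{I^+}$ are orthogonal, and their linear combinations are $2s$-step. By polarization, the term for $I$ has modulus at most $\eta|v\ind_{I^-}||\tilde v\ind_{I^+}|$. By Cauchy--Schwarz, the intervals of each length contribute at most $\eta$. The total is at most $J\eta\le3$.
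\end{proof}

The last lemma of this section is the quotient property we need. It says that $d-2$ parameters suffice to nearly cancel all $m$ partial sums of a vector. Let $H=\{e_1,e_2\}^\perp\subseteq\R^d$.

\begin{lemma}\label{lem:quot}
On $\Omega_1\cap\Omega_2$, for every $y\in\R^m$ there is $z\in H$ with
\[
|z|\le2\|y\|,\qquad\max_{k\in[m]}\big|(y+\Xi^\top z)([k])\big|\le25\|y\|\sqrt m/s .
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $H$. For $v\in\R^m$ let $A=\sum_{k=1}^m|v_k-v_{k+1}|$, where $v_{m+1}=0$. The vectors $y'$ that admit a $z$ within the two stated bounds, with the right-hand sides held fixed, form a compact convex set. By summation by parts, its support function at $v$ is the right-hand side of
\begin{equation}\label{eq:support}
\ip yv\le\|y\|\big(2|P\Xi v|+25A\sqrt m/s\big).
\end{equation}
It therefore suffices to prove \eqref{eq:support} for all $v\ne0$.

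Put $A_k=\sum_{j<k}|v_j-v_{j+1}|$. For $p\in\N$, partition $[m]$ according to the value of $\min\{\lfloor pA_k/A\rfloor,p-1\}$. This gives at most $p$ intervals, on each of which $v$ varies by at most $A/p$. Doubling $p$ refines the partition. On each interval let $v^{(p)}$ equal the first value of $v$ there. Then $v^{(2p)}-v^{(p)}$ is $2p$-step with entries at most $A/p$ in modulus, and $v^{(p)}\to v$. By \eqref{eq:groups},
\[
\|v-v^{(s)}\|_*\le\sum_{i\ge0}2^{(i+1)/2}\,\frac{A\sqrt m}{2^is}\le\frac{5A\sqrt m}s=:E .
\]
Since $v^{(s)}$ is $s$-step, $|P\Xi v^{(s)}|\ge(1-\eta-2\gamma\sqrt s)|v^{(s)}|\ge|v^{(s)}|/2$. Lemma~\ref{lem:op} now gives $|v^{(s)}|\le2|P\Xi v|+4E$. Hence $\|v\|_*\le2|P\Xi v|+5E$, which implies \eqref{eq:support}.
\end{proof}

\section{Steering the Walk-on-Spheres process}\label{sec:steer}

In this section $D=U$, so that $r(x)=1-|x|$. We put $f=\Xi^\top e_1$. If a walk has radii $r_k=r(X_k^x)$, then $\ip{e_1}{X_k^x-x}=\sum_{j\le k}r_{j-1}f_j$. We also use the following identity, obtained by expanding the square. If $|X|=1-\varrho$ with $\varrho>0$, if $|\xi|=1$, and if $1-\varrho(1+y)\ge0$, then
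\begin{equation}\label{eq:step}
|X+\varrho\xi|=1-\varrho(1+y)\quad\Longleftrightarrow\quad\ip X\xi=-y+\tfrac\varrho2\big((1+y)^2-2\big).
\end{equation}

\subsection{Prescribing the radii}

The next statement is deterministic. In particular, the profile $R$ may depend on all of $\xi_1,\dots,\xi_m$.

\begin{propo}\label{prop:track}
Assume that $\Omega_1\cap\Omega_2$ occurs. Let $0<\rho\le1/(100\sqrt m)$ and $|t|\le1/2$. Let $R_0,\dots,R_m\in(0,3\rho/2]$ satisfy $R_0=\rho$ and $|\log(R_k/R_{k-1})|\le1/(10\sqrt m)$ for $k\in[m]$. Then there is $x\in U$ with $x_1=t$ whose radii $r_k=r(X_k^x)$ satisfy
\begin{equation}\label{eq:track}
\max_{0\le k\le m}r_k\le2\rho,\qquad\|(r-R)^-\|_*\le6J\rho m/s .
\end{equation}
\end{propo}

\begin{proof}
Put $\bar q_k=\log(R_k/R_{k-1})$ and $\delta=7\sqrt m/s$. Then $\|\bar q\|\le1/10$ and $\delta=o(1)$. The set
\[
K=\Big\{(z,q)\in H\times\R^m:\ |z|\le\tfrac12,\ \|q\|\le2,\ \max_{k\in[m]}|(q-\bar q)([k])|\le\delta\Big\}
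\]
is compact and convex, and it contains $(0,\bar q)$. With $(z,q)\in K$ we associate a trial starting point and trial radii,
\[
x=te_1+\beta e_2+z,\qquad\beta=\sqrt{(1-\rho)^2-t^2-|z|^2},\qquad r_k=\rho\,e^{q([k])}\quad(0\le k\le m).
\]
Define also
\[
G_k=e^{q_k}-1-q_k+r_{k-1}\big(1-\tfrac12e^{2q_k}\big),\qquad\varphi(z,q)=\Xi^\top(te_1+\beta e_2)+Lr^-+G .
\]
The map $\varphi$ is continuous on $K$.

\emph{Step 1: every solution in $K$ of}
\begin{equation}\label{eq:fix}
q=-\Xi^\top z-\varphi(z,q)
\end{equation}
\emph{is a true walk.} Put $X_k=x+\sum_{j\le k}r_{j-1}\xi_j$. Then \eqref{eq:fix} says that
\[
\ip{X_{k-1}}{\xi_k}=-q_k-G_k=-(e^{q_k}-1)+\tfrac12r_{k-1}(e^{2q_k}-2),\qquad k\in[m].
\]
We have $|x|=1-r_0$, and Step~2 shows $r_k\le2\rho<1$. By \eqref{eq:step} with $1+y=e^{q_k}$ and induction, $|X_k|=1-r_k$ for all $k$. Hence $X_k=X_k^x$.

\emph{Step 2: estimates on $K$.} Since $|\log(r_k/R_k)|\le\delta$, we have $r_k\le2\rho$ and $|r_k-R_k|\le2\rho\delta$. For every interval $I$ it follows that $|\partial r(I)|\le2\rho|q(I)|$, so $\|\partial r\|\le4\rho$. In the same way $\|\partial R\|\le\rho$. Lemma~\ref{lem:dual} gives
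\[
\|(r-R)^-\|_*\le(14+5J)\rho m/s\le6J\rho m/s,\qquad\|r^-\|_*\le2\rho\sqrt m+4J\rho m/s\le3\rho\sqrt m .
\]
So \eqref{eq:track} holds on all of $K$, and $\|Lr^-\|\le9/100$ by Lemma~\ref{lem:op}.

Next, $|q_k|\le|\bar q_k|+2\delta=o(1)$, and hence $|G_k|\le q_k^2+2\rho$. Because $\|q\|\le2$, the $s$ largest of the numbers $q_k^2$ sum to at most $4$, and any others are at most $4/s$. Thus
\[
\sum_kq_k^4\le4\max_kq_k^2+16m/s^2=o(1),
\]
and $\|G\|\le|G|\le2/100+o(1)$. Altogether,
\[
\|\varphi(z,q)\|+\|\bar q\|\le2\gamma\sqrt s+\tfrac9{100}+\tfrac2{100}+\tfrac1{10}+o(1)\le\tfrac14 .
\]

\emph{Step 3: a solution exists.} For $(z,q)\in K$ let
\[
\Gamma(z,q)=\{(\tilde z,\tilde q)\in K:\ \tilde q=-\Xi^\top\tilde z-\varphi(z,q)\}.
\]
These sets are convex, and $\Gamma$ has a closed graph. To see that they are nonempty, let $\tilde z$ be given by Lemma~\ref{lem:quot} for $y=\varphi(z,q)+\bar q$, and put $\tilde q=-\Xi^\top\tilde z-\varphi(z,q)$. Then $|\tilde z|\le1/2$. The partial sums of $\tilde q-\bar q=-(y+\Xi^\top\tilde z)$ have modulus at most $\delta$. Finally $\|\tilde q\|\le2|\tilde z|+1/4\le2$. So $(\tilde z,\tilde q)\in\Gamma(z,q)$.

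By Kakutani's theorem \cite{Ka}, a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. A fixed point of $\Gamma$ solves \eqref{eq:fix}.
\end{proof}

\subsection{The maximal displacement}

We now choose a profile that moves the walk in the direction $e_1$ at an almost constant speed.

\begin{propo}\label{prop:steer}
There is an absolute constant $C_1\ge1$ such that the following holds with $\eps_d=C_1(\log d)^{-1/4}$. Let $0<a\le m^{1/4}d^{-1/2}/12000$ and $|t|\le1/2$. Then there is a number $0<\rho\le120\,a\,d^{1/2}m^{-3/4}$ such that, on an event of probability at least $9/10$ determined by $\xi_1,\dots,\xi_m$, some $x\in U$ with $x_1=t$ satisfies
\[
1-|X_k^x|\le2\rho,\qquad\Big|\ip{e_1}{X_k^x-x}-\frac{ak}m\Big|\le\eps_da,\qquad 0\le k\le m .
\]
\end{propo}

\begin{proof}
Put $h=\sqrt m$ and $\psi_i=\min\{i,h-i\}/h$ for $0\le i\le h$. Let
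\[
Y_j=\sum_{i=0}^{h-1}\psi_if_{(j-1)h+i+1}\quad(j\in[h]),\qquad\mu=\E|Y_1| .
\]
The $Y_j$ are i.i.d., with $h/(12d)\le\E Y_1^2\le h/(4d)$ and $\E Y_1^4\le3(\E Y_1^2)^2$. H\"older's inequality gives $\mu\ge(\E Y_1^2/3)^{1/2}\ge\frac16\sqrt{h/d}$. By Kolmogorov's inequality, with probability at least $1-h^{-1/2}$,
\begin{equation}\label{eq:lln}
\max_{j\le h}\Big|\sum_{l\le j}|Y_l|-j\mu\Big|\le h^{3/4}\sqrt{h/d}\le6h^{3/4}\mu .
\end{equation}
We work on the intersection of this event with $\Omega_1\cap\Omega_2$. It has probability $1-o(1)$ by Lemma~\ref{lem:events}.

Set $\rho=20a/(h\mu)$. Then $\rho\le120\,a\,d^{1/2}m^{-3/4}\le1/(100\sqrt m)$. The profile
\[
R_{(j-1)h+i}=\rho\big(1+\tfrac1{20}\operatorname{sign}(Y_j)\psi_i\big),\qquad j\in[h],\quad 0\le i\le h,
\]
is well defined since $\psi_0=\psi_h=0$, and it satisfies the assumptions of Proposition~\ref{prop:track}. Let $x$ be the resulting point. For $k\le m$ and $j=\lfloor k/h\rfloor$,
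\[
\ip{e_1}{X_k^x-x}=\frac\rho{20}\sum_{l\le j}|Y_l|+\rho f([k])+Q_k+\ip{f\ind_{[k]}}{(r-R)^-},
\]
where $Q_k$ is the contribution of $R-\rho$ on the incomplete block.

By \eqref{eq:lln}, the first term differs from $ak/m$ by at most $6ah^{-1/4}+a/h$. The second has modulus at most $\rho\gamma\sqrt m$. The superlevel sets of $\psi$ are intervals, so $|Q_k|\le\rho\gamma\sqrt h$. By \eqref{eq:track}, the last term has modulus at most $\gamma\sqrt s\cdot6J\rho m/s$. Inserting the bound on $\rho$, the total error is at most
\[
Ca\big(m^{-1/8}+(\log d)^{1/2}m^{-1/4}+(\log d)^{3/2}m^{1/4}s^{-1/2}\big)\le Ca(\log d)^{-1/4},
\]
where we used \eqref{eq:m}.
\end{proof}

The order $m^{1/4}d^{-1/2}$ cannot be exceeded. The proof uses adaptive dyadic partitions in the manner of Birman and Solomyak \cite{BS}.

\begin{propo}\label{prop:upper}
Let $M\le m$. There is a random variable $Z\ge0$ with $\P(Z>t)\le e^{-t^2/2}$ for all $t\ge0$ such that, on $\Omega_1$,
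\[
\sup_{x\in U}|\ip{e_1}{X_M^x-x}|\le C(m^{1/4}+Z)\,d^{-1/2}.
\]
\end{propo}

\begin{proof}
Work on $\Omega_1$ and fix $x\in U$. Put $r_k=r(X_k^x)$ and $\alpha_k=\ip{X_{k-1}^x}{\xi_k}$. Define $y_k$ by $r_k=r_{k-1}(1+y_k)$, taking $y_k=-\alpha_k$ if $r_{k-1}=0$. Then $|y_k|\le1$, and \eqref{eq:step} gives
\begin{equation}\label{eq:yalpha}
|y_k+\alpha_k|\le r_{k-1}.
\end{equation}
We show by induction that $\|y\ind_{[k]}\|\le17$ for all $k\le m$. The case $k=0$ is trivial. Fix $k\in[m]$ and assume that $\tilde y=y\ind_{[k-1]}$ satisfies $\|\tilde y\|\le17$. Put $\tilde v_j=r_{\min\{j,k\}-1}$ for $j\in[m]$, and $v=\tilde v\ind_{[k]}$. Then $\tilde v_{j+1}=\tilde v_j(1+\tilde y_j)$ and $\Xi v=X_k^x-x$.

\emph{Step 1: approximating the radii.} Let $0<\eps\le1/4$. Call a dyadic interval $I$ with $|I|\ge2$ \emph{rough} if
\begin{enumerate}[label=(\alph*),nosep]
\item $|\tilde y(I')|>\eps$ for some interval $I'\subseteq I$, or
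\item $\sum_{j\in I}\tilde y_j^2>\eps$.
\end{enumerate}
Ancestors of rough intervals are rough. So the maximal dyadic intervals that are not rough form a partition $\cP_\eps$ of $[m]$, and $|\cP_\eps|$ is one plus the number of rough intervals. Decreasing $\eps$ refines $\cP_\eps$. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/4$,
\begin{equation}\label{eq:rel}
|\tilde v_{j'}-\tilde v_j|\le(e^{2\eps}-1)\tilde v_j\le3\eps\tilde v_j\qquad\text{for }j,j'\in I\in\cP_\eps .
\end{equation}

Let $n_\ell$ be the number of dyadic intervals of length $\ell$ that satisfy (a). By \eqref{eq:groups}, $n_\ell\eps^2/\ell\le17^2(1+n_\ell/s)$. Hence $n_\ell\le600\ell/\eps^2$ if $\ell\le\eps^2s/600$. We use this for $\ell\le\min\{\eps^2s/600,\eps\sqrt m\}$, and we use $n_\ell\le m/\ell$ for larger $\ell$. Both sums over $\ell$ are geometric. The number of intervals that satisfy (b) is at most $J|\tilde y|^2/\eps\le17^2J(1+m/s)/\eps\le\sqrt m/\eps$. With $p_i=|\cP_{2^{-i}}|$ we obtain
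\[
p_i\le\min\big\{m,\ C(2^i\sqrt m+4^im/s)\big\}.
\]
In particular $p_7\le s$. Using the second bound for $i\le J$ and the first for $i>J$,
\begin{equation}\label{eq:entropy}
\sqrt{p_7}+\sum_{i\ge7}2^{-i}\sqrt{p_{i+1}}\le C\big(m^{1/4}+J\sqrt{m/s}\big)\le Cm^{1/4}.
\end{equation}
Let $v^i$ be obtained by replacing $\tilde v$ on each member of $\cP_{2^{-i}}$ by its first value there, and then multiplying by $\ind_{[k]}$. By \eqref{eq:rel},
\begin{equation}\label{eq:vi}
|v^i-v|\le3\cdot2^{-i}|v|,\qquad|v^{i+1}-v^i|\le5\cdot2^{-i}|v| .
\end{equation}

\emph{Step 2: closing the induction.} The vector $v^{i+1}-v^i$ is $p_{i+1}$-step. By \eqref{eq:groups}, \eqref{eq:entropy}, and \eqref{eq:vi},
\[
\|v-v^7\|_*\le\big(\tfrac{10}{128}+Cm^{1/4}s^{-1/2}\big)|v|\le\tfrac1{10}|v| .
\]
Since $v^7$ is $s$-step, the definition of $\Omega_1$ and Lemma~\ref{lem:op} give
\[
2\ge|\Xi v|\ge(1-\eta)|v^7|-2\|v-v^7\|_*\ge\tfrac7{10}|v| .
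\]
Thus $|v|\le3$ and $\|v\|_*\le4$. On $[k]$ we have $\alpha=\Xi^\top x+Lv$. By \eqref{eq:yalpha} and Lemma~\ref{lem:op}, $\|y\ind_{[k]}\|\le2+12+3=17$. This completes the induction, so Steps~1 and~2 apply with $k=M$ for every $x\in U$.

\emph{Step 3: the displacement.} For a partition $\cP$ of $[m]$ into dyadic intervals, let $V_\cP$ be the span of the vectors $\ind_{I\cap[M]}$, $I\in\cP$. Let $Z$ be the least $t\ge0$ such that
\[
|\ip f{\hat v}|\le2\big(3|\cP|^{1/2}+t\big)d^{-1/2}|\hat v|\qquad\text{for all such $\cP$ and all }\hat v\in V_\cP .
\]
Partitions with $p$ members correspond to binary trees with $p$ leaves, so there are at most $4^p$ of them. The unit sphere of $V_\cP$ has a $1/2$-net of at most $5^p$ points. By \eqref{eq:subg},
\[
\P(Z>t)\le\sum_{p\ge1}2\cdot20^pe^{-(3\sqrt p+t)^2/2}\le e^{-t^2/2}.
\]
Finally, for $k=M$ we have $\ip{e_1}{X_M^x-x}=\ip f{v^7}+\sum_{i\ge7}\ip f{v^{i+1}-v^i}$. The claim follows from \eqref{eq:entropy}, \eqref{eq:vi}, and $|v|\le3$.
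\end{proof}

\section{Sample complexity analysis}\label{sec:main}

All weights are positive, so one steered walk is enough to spoil the average in \eqref{eq:est}. We keep the convention that $d$ exceeds an absolute constant, and we write
\[
M_*=\min\{M,\ d^2(\log d)^{-15}\}.
\]
Note that $D_1=U$. On $U$, taking $b$ parallel to $e_1$ is no restriction.

\begin{theo}\label{thm:lower}
Let $D=D_w$ with $1/d\le w\le1$, let $g\equiv1$, and let $M\ge d^{3/4}$. Let $b=|b|e_1$ with $0<|b|\le d^{1/2}M_*^{1/4}/\log d$, and let $0\le\lambda\le|b|^2$. Then for every $n\in\N$, with probability at least $1-2^{-n}$,
\[
\sup_{x\in D}\bar u(x)\ge\frac1n\exp\Big(\big(1-C(\log d)^{-1/4}\big)\,|b|\,\min\big\{2w,\ cM_*^{1/4}d^{-1/2}\big\}\Big).
\]
\end{theo}

\begin{proof}
Let $m$ be the largest power of $4$ not exceeding $M_*$. It satisfies \eqref{eq:m}. Put
\[
a_*=\min\{2w,\ M_*^{1/4}d^{-1/2}/20000\},\qquad a=(1-4\eps_d)a_*\ge1/d .
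\]
Since the $n$ samples are independent and positive, it suffices to show that
\begin{equation}\label{eq:goal}
\P\Big(\sup_{x\in D}\log W_M^x\ge(1-3\eps_d)|b|a\Big)\ge\tfrac12 .
\end{equation}

\emph{The first $m$ steps.} Apply Proposition~\ref{prop:steer} with $t=-a/2$. As $m\ge d^{3/4}/4$, we have $\rho\le Cad^{-1/16}$. Up to step $m$, the steered walk in $U$ satisfies
\[
w-|\ip{e_1}{X_k^x}|\ge\tfrac12(1+4\eps_d)a-(\tfrac12+\eps_d)a=\eps_da\ge2\rho\ge1-|X_k^x| .
\]
So the sphere is always the nearest part of $\partial D$, and this walk is also the walk in $D$.

Independently of the directions, $\sum_{k\le m}\zeta_k\le10m/d$ with probability at least $9/10$. In that case $T_m^x\le40\rho^2m/d\le Ca^2/\sqrt m$. The assumption on $b$ gives $|b|a\le\sqrt m/\log d$, and hence $(\lambda+\frac12|b|^2)T_m^x\le C|b|a/\log d$. Therefore, with probability at least $4/5$, there is $x\in D$ with
\begin{equation}\label{eq:good}
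\log W_m^x>(1-2\eps_d)|b|a,\qquad|X_m^x|>1-3\rho .
\end{equation}
These conditions are open in $x$. On this event we may thus let $x$ be the first point satisfying \eqref{eq:good} in a fixed enumeration of $D\cap\mathbb Q^d$. This choice is measurable with respect to $\mathcal G=\sigma(\xi_k,\zeta_k:k\le m)$.

\emph{The remaining steps.} Given $\mathcal G$, the processes $|X_k^x|^2-dT_k^x$ and $\ip{e_1}{X_k^x-X_m^x}^2-T_k^x$ are martingales for $k\ge m$. Hence
\[
\E\big[\ip{e_1}{X_M^x-X_m^x}^2\mid\mathcal G\big]=\E[T_M^x-T_m^x\mid\mathcal G]\le\frac{1-|X_m^x|^2}d\le\frac{6\rho}d .
\]
By Markov's inequality, with conditional probability at least $4/5$,
\[
\log W_m^x-\log W_M^x\le|b|\sqrt{60\rho/d}+90|b|^2\rho/d\le Cd^{-1/32}|b|a\le\eps_d|b|a .
\]
Here we used $\rho\le Cad^{-1/16}$, $1/d\le a$, and $|b|\le d$. Since $(4/5)^2>1/2$, this proves \eqref{eq:goal}.
\end{proof}

The next theorem matches this lower bound with upper bounds.

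\begin{theo}\label{thm:sharp}
Let $d$ exceed a suitable absolute constant, and let $b=|b|e_1\ne0$.
\begin{enumerate}[label=(\roman*)]
\item If $d^{3/4}\le M\le d^2(\log d)^{-15}$ and $|b|\le d^{1/2}M^{1/4}/\log d$, then
\[
c|b|M^{1/4}d^{-1/2}-1\le\log N(U,b,M)\le C|b|M^{1/4}d^{-1/2}+C\log d .
\]
\item If $M\ge d^2$ and $|b|\le d(\log d)^{-5}$, then
\[
|b|(\log d)^{-4}-1\le\log N(U,b,M)\le2|b|+C\log M .
\]
\item If $M\ge d^2$, $|b|\le d(\log d)^{-5}$, and $w=(\log d)^{-4}$, then
\[
\big(1-C(\log d)^{-1/4}\big)\,2w|b|-1\le\log N(D_w,b,M)\le2w|b|+C\log M .
\]
\end{enumerate}
\end{theo}

\begin{proof}
Suppose that $n$ is at most half of the exponential in Theorem~\ref{thm:lower}. Then $\sup_D\bar u\ge2$ with probability at least $1/2$, so the mean uniform error is at least $1/2$. This gives the three lower bounds. For (ii) and (iii), note that $M_*^{1/4}d^{-1/2}=(\log d)^{-15/4}$. So the assumption on $b$ in Theorem~\ref{thm:lower} holds, and $cM_*^{1/4}d^{-1/2}\ge2(\log d)^{-4}$.

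For the upper bounds put $W^*=\sup_{x\in D}W_M^x$. Since $\E\bar u=1$,
\[
\E\Big[\sup_D|\bar u-1|\Big]\le\E\Big[\sup_D|\bar u_\Lambda-\E\bar u_\Lambda|\Big]+2\,\E(W^*-\Lambda)^+ .
\]
Lemma~\ref{lem:net} with $\eps=1/8$ therefore shows that, for $\Lambda\ge1$,
\begin{equation}\label{eq:Nupper}
N(D,b,M)\le Cd\Lambda\big(M+\log(d\Lambda)\big)\qquad\text{whenever }\E(W^*-\Lambda)^+\le\tfrac1{16}.
\end{equation}
On $D_w$ we have $W^*\le e^{2w|b|}$. Taking this value for $\Lambda$ proves (ii) and (iii).

For (i), let $m$ be the least power of $4$ with $m\ge M$. The tail bound in Proposition~\ref{prop:upper} gives $\E e^{\kappa Z}\le3e^{\kappa^2}$ for $\kappa\ge0$. We use that proposition on $\Omega_1$, and $W^*\le e^{2|b|}$ off $\Omega_1$. By Lemma~\ref{lem:events},
\[
\E[(W^*)^2]\le3\exp\Big(C\frac{|b|M^{1/4}}{\sqrt d}+C\frac{|b|^2}d\Big)+\exp\Big(4|b|-\frac d{100\log^2d}\Big).
\]
By assumption $|b|^2/d\le|b|M^{1/4}d^{-1/2}$ and $|b|\le d(\log d)^{-19/4}$. So the right-hand side is at most $4\exp(C|b|M^{1/4}d^{-1/2})$. Since $\E(W^*-\Lambda)^+\le\E[(W^*)^2]/\Lambda$, we can apply \eqref{eq:Nupper} with $\Lambda=64\exp(C|b|M^{1/4}d^{-1/2})$.
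\end{proof}

In the test problem one could avoid large weights by stopping the walks early, because the bias vanishes. With killing and a flat boundary face, this is no longer possible.

\begin{corollary}\label{cor:allM}
Let $d$ exceed a suitable absolute constant, and let $D=D_{1/2}$, $b=\sqrt d\,e_1$, $\lambda=d$, and $g\equiv1$. For every $M\in\N$ and every $n\le\exp(cd^{1/4})$,
\[
\E\Big[\sup_{x\in D}|u(x)-\bar u(x)|\Big]\ge\tfrac1{20}.
\]
In contrast, $\sup_{x\in D}\E|u(x)-\bar u(x)|^2\le\eps^2$ for $\eps\in(0,1)$ as soon as $M\ge Cd\log(d/\eps)$ and $n\ge C\eps^{-2}$.
\end{corollary}

\begin{proof}
The second claim follows from Lemma~\ref{lem:point}. For the first, recall the Feynman--Kac formula $u(x)=\E e^{-d\tau'}\le1$, where $\tau'$ is the exit time of $x+bt+B_t$ from $D$. If $M\ge d/100$ and $c$ is small enough, Theorem~\ref{thm:lower} gives $\sup_D\bar u\ge2$ with probability at least $1/2$, and the claim follows.

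Now let $M<d/100$ and $x=(\frac12-d^{-1/2})e_1$. Put $y_k=\frac12-\ip{e_1}{X_k^x}\ge r(X_k^x)$. Then $y_0^2=1/d$ and $\E y_k^2\le(1+1/d)\E y_{k-1}^2$. Hence $\E T_M^x\le Me^{M/d}/d^2$. Since $\E X_M^x=x$, Jensen's inequality gives
\[
\E\bar u(x)\ge\exp\big(-\tfrac32d\,\E T_M^x\big)\ge0.98 .
\]
On the other hand, put $t_0=1/(8d)$. We have $\tau'>t_0$ unless, at some time $t\le t_0$, either $|\ip{e_1}{B_t}|\ge\frac78d^{-1/2}$ or $|B_t|\ge\frac12$. Doob's inequality, applied to $\ip{e_1}{B_t}$ and to $|B_t|^2-dt$, bounds the probabilities of these two events by $8/49$ and $2/d$. So $\P(\tau'>t_0)\ge4/5$, and $u(x)\le1-\frac45(1-e^{-1/8})\le0.91$. The bias at $x$ exceeds $1/20$.
\end{proof}

\begin{remark}
We close with the scope of these results.
\begin{enumerate}[label=(\roman*)]
\item They show that no general uniform error bound for \eqref{eq:est} can give a sample size polynomial in $d$, $M$, $|b|$, and the pointwise variance. They do not contradict \cite{KK}, whose constants contain the norms of $h_0$.
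\item The lower bounds concern the estimator \eqref{eq:est} with the exact distance, which is admissible in \cite[Definition~3.3]{KK}. We make no claim about other modified distances. They are not lower bounds for the PDE itself, as Theorem~\ref{thm:trunc} shows. Nor do they bound the size of the networks in \cite[Theorem~5.6]{KK}, whose construction needs only one favourable outcome of the samples.
\item The results of Section~\ref{sec:main} are asymptotic in $d$, and the logarithmic powers are not optimized. We do not know whether the factor $(\log d)^{-4}$ in Theorem~\ref{thm:sharp}(ii) can be replaced by a constant.
\end{enumerate}
\end{remark}

\end{document}
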